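# Monotone Fixed Point Theorems on Convex Sets without a Lattice Structure

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper shows that convexity of the domain can replace the lattice in Tarski-type fixed point theorems. Let $K$ be a compact convex set in Euclidean space, ordered by a closed pointed convex cone. Every closed-graph correspondence on $K$ that is monotone in the weak set order has a fixed point if and only if the differences of comparable points span all directions of $K$. Under the coordinatewise order, every increasing function from a smooth, strictly convex body to itself has a fixed point, with no continuity assumption. The first result determines exactly which finite-dimensional compact convex strategy sets guarantee a pure-strategy Nash equilibrium when payoffs are continuous and best responses are monotone.

## 1. Introduction.

There are two classical routes to a pure-strategy Nash equilibrium. The first uses the theorem of Kakutani (1941). It allows any compact convex strategy sets, but it needs convex sets of best responses, and so in practice quasi-concave payoffs. The second, developed by Topkis (1979), Milgrom and Roberts (1990), and Zhou (1994), uses the theorem of Tarski (1955). It lets best responses jump, but it needs strategy sets that are lattices.

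Marx (1993) sets out to join the two approaches and to replace quasi-concavity by monotonicity. Her notion of monotonicity is stated through derivatives of the best-response mapping and does not mention meets or joins. Her existence theorems still require strategy sets that are intervals, because their last step is Tarski's theorem. This leaves a basic question. Do monotone best responses produce an equilibrium on the convex strategy sets of the first route?

Later work weakens the lattice assumption but keeps an order-theoretic starting point. Abian and Brown (1961), Smithson (1971), and Espínola and Wiśnicki (2017) assume that some point is comparable with its image. Carl and Heikkilä (2011) assume an order center, which is a point that has a join (or a meet) with every other point. Che, Kim, and Kojima (2026) work on complete pseudo lattices. Among compact sets, these are exactly the sets with a least and a greatest element. A thin tilted ellipsoid has neither extreme elements nor an order center. The same can happen when spending is subject to both a floor and a ceiling.

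I prove three results that need no starting point.

1. On a compact convex set in $\mathbf{R}^d$ ordered by a cone, Kakutani's convex values can be replaced by monotonicity exactly when the order spans the set (Theorem 3.1). For the coordinatewise order this covers every compact convex set with nonempty interior.
2. For functions and the coordinatewise order, continuity can be dropped as well on sets with an exchange property (Theorem 4.1). These include all smooth, strictly convex bodies and all budget bands in a box. Among strictly convex bodies, the exchange property is also necessary if the conclusion is to hold on every intersection with a box (Theorem 4.3).
3. Fix compact convex strategy sets in Euclidean spaces ordered by cones. All games on them with continuous payoffs and monotone best responses have pure-strategy equilibria if and only if at most one of the sets is not spanned by its order (Theorem 5.1).

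The closest analogues I know concern finite ordered sets. Rival (1976) and Walker (1984) obtain fixed points by passing between comparable maps, and I use this device for the first result. Baclawski and Björner (1979) obtain fixed points from topology, and Larose and Zádori (2005) relate that topology to order-preserving algebraic operations, of which averaging is a continuous counterpart. My proof of the second result uses both Tarski's theorem and Brouwer's. It starts from a minimal invariant set, as in Kirk (1965), and ends with a direction-preservation argument like that of Herings et al. (2008).

Section 2 recalls what the lattice approach provides. Section 3 treats correspondences, Section 4 treats discontinuous functions, and Section 5 treats games. Proofs are in the Appendix.

## 2. What the Lattice Approach Requires.

Let $C\subseteq\mathbf{R}^d$ be a closed convex cone with $C\cap(-C)=\{0\}$, and write $x\le y$ when $y-x\in C$. The *usual order* is the case $C=\mathbf{R}^d_+$. Two points are *comparable* if $x\le y$ or $y\le x$. A function $\varphi$ is *increasing* if $x\le y$ implies $\varphi(x)\le\varphi(y)$. Products carry the product order. Distances are measured in the maximum norm, $e_k$ is the $k$th unit vector, and $\mathbf 1=(1,\dots,1)$. All correspondences have nonempty values.

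**Definition:** A correspondence $F$ is *monotone* if, whenever $x\le x'$, each point of $F(x)$ lies below some point of $F(x')$, and each point of $F(x')$ lies above some point of $F(x)$.

This is monotonicity in the weak set order. It is implied by monotonicity in the strong set order, and it makes sense without a lattice. The following result is known. Kono and Voorneveld (2026) correct Smithson's original proof, and the Appendix gives a short proof of the case needed here.

**2.1 Theorem (Abian and Brown (1961), Smithson (1971)):** Let $K\subseteq\mathbf{R}^d$ be compact, and let $F:K\rightrightarrows K$ be monotone with closed values. If some $x\in K$ is comparable with some point of $F(x)$, then $F$ has a fixed point.

The whole difficulty is therefore to find one point that is comparable with its image. A least element is such a point. The next example has none.

**Example 2.1.**

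Give $\mathbf{R}^3$ the usual order, and let
$$K_0=\{x\in[0,1]^3 \mid 1\le x_1+x_2+x_3\le 2\}.$$
This describes an agent who funds three activities, subject to a floor and a ceiling on the total. Its six vertices are the minimal points $e_k$ and the maximal points $\mathbf 1-e_k$.

No point of $K_0$ lies below all three maximal vertices or above all three minimal ones. Hence $K_0$ has no least element, no greatest element, and no order center. On the six vertices alone, a cyclic permutation of the coordinates is increasing and has no fixed point. So convexity has to play a part in any fixed point theorem for $K_0$.

## 3. Monotone Correspondences with Closed Graph.

The relevant condition on the domain is only a condition on dimensions.

**Definition:** A convex set $K$ is *spanned by the order* if the vectors $y-x$, with $x,y\in K$ and $x\le y$, have the same linear span as $K-K$.

If $K$ and $C$ both have nonempty interior, then $K$ is spanned by the order. This includes, for example, any convex set of symmetric matrices with nonempty interior under the positive semidefinite order. A product of spanned sets is spanned.

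**3.1 Theorem:** Let $K\subseteq\mathbf{R}^d$ be nonempty, compact, and convex. The following are equivalent:

(a) $K$ is spanned by the order;

(b) every monotone correspondence $F:K\rightrightarrows K$ with closed graph has a fixed point;

(c) every monotone correspondence $F:K\rightrightarrows K$ with closed values satisfies $\inf\{\|x-y\| \mid x\in K,\ y\in F(x)\}=0$.

The values of $F$ need not be convex or connected, and they need not have least or greatest elements. Two examples on the set $K_0$ show that the hypotheses in (b) are needed.

**Example 3.1.**

The closed graph cannot be weakened to closed values. Define
$$F(x)=\{e_k \mid x_k<1\}\cup\{\mathbf 1-e_k \mid x_k>0\}.$$
The values are finite and nonempty, and there is no fixed point.

To see that $F$ is monotone, let $x\le x'$. Each maximal vertex in $F(x)$ is also in $F(x')$. If $e_k\in F(x)$, then $x_k<1$, so $x_j>0$ for some $j\ne k$. Then $\mathbf 1-e_j$ belongs to $F(x')$ and lies above $e_k$. The other half of monotonicity follows from the symmetry $x\mapsto\mathbf 1-x$.

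**Example 3.2.**

On a complete lattice, the first half of the definition of monotonicity is enough. Here it is not. The correspondence $F(x)=\{\mathbf 1-e_k \mid x_k\ge 1/3\}$ has nonempty values and closed graph, and $F(x)\subseteq F(x')$ whenever $x\le x'$. It has no fixed point.

## 4. Increasing Functions without Continuity.

Tarski's theorem assumes no continuity. Example 3.1 shows that this feature is lost for correspondences on $K_0$. I now show that it survives for functions. Throughout this section the order is the usual one.

A *box* is a set $[a,b]=\{x \mid a\le x\le b\}$ with $a\le b$. A *section* of a set is its intersection with a box, provided that intersection is nonempty. A set has the *fixed point property* if every increasing function from the set to itself has a fixed point.

**Definition:** A closed convex set $S\subseteq\mathbf{R}^d$ has the *exchange property* if, for all distinct $x,y\in S$, the box $[x\wedge y,\,x\vee y]$ contains an interior point of $S$ that is comparable with $x$.

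In a sublattice one can move from $x$ toward $y$ both upward and downward, all the way to $x\vee y$ and $x\wedge y$. The exchange property asks for only one of the two moves. That move may be arbitrarily short, but it must end in the interior.

**4.1 Theorem:** If $S$ has the exchange property, then every section of $S$ has the fixed point property.

A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has only one supporting hyperplane. It is *strictly convex* if its boundary contains no line segment.

**4.2 Theorem:** The following sets have the exchange property, so all their sections have the fixed point property:

(a) every smooth, strictly convex body;

(b) every set $\{x \mid g(x)\le 0\le h(x)\}$, where $g:\mathbf{R}^d\to\mathbf{R}$ is convex, $h:\mathbf{R}^d\to\mathbf{R}$ is concave, both are strictly increasing in each variable, and they have no common zero.

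A compact set is a section of itself. Thus every increasing self-map of an ellipsoid has a fixed point, however thin the ellipsoid and however discontinuous the map. Part (b) covers the *budget bands* $\{x\in[a,b] \mid \alpha\le p\cdot x\le\beta\}$, where $\alpha<\beta$ and all $p_k>0$. In particular it covers $K_0$.

Davis (1955) showed that a lattice has the fixed point property only if it is complete. There is a converse in the present setting as well.

**4.3 Theorem:** For a strictly convex body $K$, the following are equivalent:

(a) every section of $K$ has the fixed point property;

(b) in every section of $K$ with more than one point, each point is comparable with some other point of the section;

(c) $K$ has the exchange property.

**Example 4.1.**

Smoothness cannot be omitted from Theorem 4.2(a). Let $K$ be the intersection of the two Euclidean disks of radius $\sqrt{10}$ centered at $(2,2)$ and $(-2,-2)$. This is a strictly convex body.

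At the corner $z=(1,-1)$, the outer normals of the disks are $(-1,-3)$ and $(3,1)$. Hence $z$ is comparable with no other point of $K$. The function that sends $z$ to $0$ and every other point to $z$ is increasing and has no fixed point.

These results do not classify all convex sets with the fixed point property. In particular, I do not know whether strict convexity can be omitted from Theorem 4.2(a), or whether Theorem 4.1 extends to products of sections.

## 5. Equilibrium on Convex Strategy Sets.

Consider a game with players $n=1,\dots,N$, where $N\ge2$. Following Marx (1993), player $n$ chooses $x\in S_n$ to minimize $f_n(t,x)$, where $t\in S_{-n}$ is the opponents' profile. Write $m_n(t)=\arg\min_{x\in S_n}f_n(t,x)$, and consider these conditions for each $n$:

(A1) $S_n$ is a nonempty compact convex subset of a Euclidean space ordered by a cone as in Section 2;

(A2) $f_n$ is continuous;

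(A3) $m_n$ is monotone.

**5.1 Existence Theorem:** Fix strategy sets satisfying (A1). Every game on these sets that satisfies (A2) and (A3) has a pure-strategy Nash equilibrium if and only if at most one of the sets is not spanned by its order.

Condition (A3) can be checked locally, in the spirit of Marx's derivative condition. The proof is a standard viability argument (see Aubin (1991)).

**5.2 Theorem:** Let $T$ be a compact convex set ordered by a cone, let $X$ be a compact set ordered by a cone $C$, and let $m:T\rightrightarrows X$ have closed graph. Then $m$ is monotone if and only if, for all $t,t'\in T$ and $x\in m(t)$,
$$t'\ge t\ \Rightarrow\ \liminf_{s\downarrow0}\ s^{-1}\operatorname{dist}\big(m(t+s(t'-t)),\,x+C\big)=0,$$
$$t'\le t\ \Rightarrow\ \liminf_{s\downarrow0}\ s^{-1}\operatorname{dist}\big(m(t+s(t'-t)),\,x-C\big)=0.$$

The first condition holds if a branch of $m$ leaves $x$ in the direction $t'-t$ with a derivative in $C$. It also holds if $m$ jumps to points above $x$. Marx's condition concerns upward directions only. Example 3.2 shows why downward directions must be added when there is no least element.

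As an illustration, suppose that each player has a finite, partially ordered set of plans. Plan $r$ has a continuous cost $c_{nr}(t)$. It also has an ideal action $\xi_{nr}(t)\in S_n$ that is continuous in $t$ and increasing in $(r,t)$. Let
$$f_n(t,x)=\min_r\big\{c_{nr}(t)+\|x-\xi_{nr}(t)\|^2\big\}.$$
Assume that $c_{nr'}-c_{nr}$ is nonincreasing whenever $r\le r'$, and that the set of cheapest plans always has a largest and a smallest member.

The best responses are the ideal actions of the cheapest plans, so they can jump. After a small upward move of $t$, the largest cheapest plan is still cheapest. After a small downward move, the smallest one is. Theorem 5.2 therefore gives (A3), and an equilibrium exists on any spanned strategy sets satisfying (A1), such as budget bands with nonempty interior.

Finally, Theorem 4.1 gives an existence result with no continuity of payoffs.

**5.3 Theorem:** Let $S_1$, with the usual order, be a section of a set with the exchange property. Suppose either that $N=2$ and $S_2$ is any partially ordered set, or that $S_2,\dots,S_N$ are boxes with the usual order. If every $m_n$ has an increasing selection, then the game has a pure-strategy Nash equilibrium.

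## Appendix

I use Tarski's theorem in the following form. An increasing self-map $\psi$ of a box has a least fixed point, and that point lies below every $u$ with $\psi(u)\le u$.

**Proof of Theorem 2.1**

By symmetry, assume that $P=\{x\in K \mid x\le y\text{ for some }y\in F(x)\}$ is nonempty. Let $H$ be a nonempty chain in $P$. Its closure is a compact chain and so has a greatest element $s$.

By monotonicity, the nested compact sets $\{y\in F(s) \mid y\ge h\}$, for $h\in H$, are nonempty. A common point of these sets lies above $s$, so $s\in P$. By Zorn's lemma, $P$ has a maximal element $x$. Choose $y\in F(x)$ with $y\ge x$. Monotonicity gives $y\in P$, so $y=x$. ‖

**Proof of Theorem 3.1**

*(a) implies (c).* Let $V$ be the span of $K-K$, and let $K^\circ$ be the relative interior of $K$. By (a), the cone $C\cap V$ has an interior point $e$ relative to $V$.

If $c\in K^\circ$ and $s>0$ is small, then $c+se$ belongs to $K^\circ$ and lies above every point of $K^\circ$ near $c$. Since $K^\circ$ is connected, any two of its points are joined by a finite sequence in $K^\circ$ whose consecutive terms are comparable.

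For $\lambda\in[0,1)$ and $c\in K^\circ$, define
$$F_{\lambda,c}(x)=\lambda F(x)+(1-\lambda)c.$$
This is a monotone correspondence from $K$ to $K$ with closed values. Suppose that $x$ is a fixed point of $F_{\lambda,c}$ and that $c'\in K^\circ$ is comparable with $c$. Then $x$ is comparable with a point of $F_{\lambda,c'}(x)$, so $F_{\lambda,c'}$ has a fixed point by Theorem 2.1. Hence, for given $\lambda$, a fixed point exists either for every $c\in K^\circ$ or for none. Call $\lambda$ *solvable* in the first case. Clearly $0$ is solvable.

Fix $c\in K^\circ$, and choose $\kappa>0$ such that $c+\kappa(c-y)\in K^\circ$ for all $y\in K$. Let $\lambda$ be solvable, so that $x=\lambda y+(1-\lambda)c$ for some $x\in K$ and $y\in F(x)$. With $c'=c+\kappa(c-y)$, we have
$$x=\lambda'y+(1-\lambda')c',\qquad\text{where}\quad 1-\lambda'=\frac{1-\lambda}{1+\kappa}.$$
So $\lambda'$ is solvable. By induction, solvable values come arbitrarily close to $1$. Since $\|x-y\|\le(1-\lambda)\operatorname{diam}K$, (c) follows.

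*(c) implies (b).* The graph of $F$ is compact, so the infimum is attained.

*(b) implies (a).* If (a) fails, there is an affine function $\ell$ that is not constant on $K$ but takes equal values at comparable points of $K$. After adding a constant, we have $\ell(u)<0<\ell(v)$ for some $u,v\in K$. Let $F(x)$ be the subset of $\{u,v\}$ that contains $u$ when $\ell(x)\ge0$ and contains $v$ when $\ell(x)\le0$.

This correspondence has closed graph. It takes equal values at comparable points, so it is monotone. It has no fixed point. ‖

**Proof of Theorem 4.1**

Let $Q$ be a box, and let $\varphi$ be an increasing self-map of the section $S\cap Q$. Suppose that $\varphi$ has no fixed point. By Theorem 2.1, no point is comparable with its image. I will construct a continuous self-map of a compact convex set with no fixed point, contradicting Brouwer's theorem. Suprema and infima of sets of vectors are taken coordinatewise in $\mathbf{R}^d$.

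*Step 1: A minimal box.* Consider the boxes $B\subseteq Q$ with $S\cap B\neq\emptyset$ and $\varphi(S\cap B)\subseteq B$. By compactness, the intersection of a chain of such boxes is again such a box. By Zorn's lemma there is a minimal one, $B=[a,b]$. Put $K=S\cap B$. Then $\varphi(K)\subseteq K$, and $K$ has at least two points.

Suppose that $x\le\rho\le x'$ for some $x,x'\in K$. I claim that there are coordinates $j$ and $i$ such that
$$\sup\{\varphi_j(u) \mid u\in K,\ u\le\rho\}<\rho_j, \tag{1}$$
$$\inf\{\varphi_i(u) \mid u\in K,\ u\ge\rho\}>\rho_i. \tag{2}$$

If (1) fails for every $j$, then $\varphi(w)\ge\rho$ for every $w\in K$ with $w\ge\rho$. The box $[\rho,b]$ meets $S$ at $x'$, so minimality gives $\rho=a$. Then $x=a$, and $x\le\varphi(x)$, a contradiction. The proof of (2) is symmetric.

*Step 2: Two constants.* There is a $\delta>0$ such that every $z\in K$ satisfies at least one of the following:

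(U) every point of $B$ within distance $2\delta$ of $z$ lies below a point of $K$;

(L) every point of $B$ within distance $2\delta$ of $z$ lies above a point of $K$.

To see this, apply the exchange property to $z$ and another point of $K$. This gives $z'\in B\cap\operatorname{int}S$ comparable with $z$. Suppose that $z'\ge z$ and that $u\in B$ is close to $z$. Then $u\vee z'$ lies in $B$ and is close to $z'$, so it belongs to $K$. If $z'\le z$, use $u\wedge z'$ instead. Compactness of $K$ gives a uniform $\delta$.

For $\epsilon>0$, define the compact convex set
$$D=\{x\in B \mid \text{every point within distance }2\epsilon\text{ of }x\text{ belongs to }S\}\subseteq K.$$
Choose $\epsilon\le\delta/2$ so small that $D$ is nonempty and
$$D\cap[x\wedge y,\,x\vee y]\ne\emptyset\qquad\text{for all }x,y\in K\text{ with }\|x-y\|\ge\delta. \tag{3}$$
This is possible because the pairs in (3) form a compact set. For each pair, the box $[x\wedge y,x\vee y]\subseteq B$ contains an interior point of $S$, and the box of any nearby pair contains a point near that one.

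*Step 3: Local solutions.* Let $p\in B$ be within distance $\epsilon$ of $D$. The box $B_p=\{u\in B \mid \|u-p\|\le\epsilon\}$ lies in $K$. The function
$$\psi_p(u)=\big(\varphi(u)\vee(p-\epsilon\mathbf 1)\big)\wedge(p+\epsilon\mathbf 1)$$
is an increasing self-map of $B_p$. Let $R(p)$ be its least fixed point.

The function $R$ is increasing. Indeed, let $p\le p'$, and put $u=R(p')\wedge(p+\epsilon\mathbf 1)\in B_p$. Then $\psi_p(u)\le\psi_{p'}(R(p'))=R(p')$ and $\psi_p(u)\le p+\epsilon\mathbf 1$. So $\psi_p(u)\le u$, and hence $R(p)\le u\le R(p')$.

The equation $R(p)=\psi_p(R(p))$ also gives, for every coordinate $j$,
$$\varphi_j(R(p))<R_j(p)\ \Rightarrow\ R_j(p)=p_j-\epsilon,\qquad \varphi_j(R(p))>R_j(p)\ \Rightarrow\ R_j(p)=p_j+\epsilon. \tag{4}$$

*Step 4: Orbits travel a fixed distance.* For $x\in K$, consider the closed sets $A\subseteq K$ that contain $x$ and that contain $\varphi(u)$ whenever $u\in A$ and $\|u-x\|\le\delta$. Let $A(x)$ be their intersection, which is the smallest such set. Put $A^0(x)=\{u\in A(x) \mid \|u-x\|\le\delta\}$. Then
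$$A(x)=\{x\}\cup\operatorname{cl}\varphi(A^0(x)), \tag{5}$$
because the right side is a subset of $A(x)$ with the same defining properties.

I claim that $A(x)\neq A^0(x)$. Otherwise $\varphi$ maps $A(x)$ into itself. Zorn's lemma then gives a minimal nonempty closed set $M\subseteq A(x)$ with $\varphi(M)\subseteq M$, and minimality implies $M=\operatorname{cl}\varphi(M)$.

Suppose that $x$ satisfies (U). The point $\rho=\sup M$ belongs to $B$ and is within $\delta$ of $x$, so it lies between two points of $K$. But $\sup_{u\in M}\varphi_j(u)=\rho_j$ for every $j$, which contradicts (1). If $x$ satisfies (L), then $\inf M$ contradicts (2) in the same way.

For each $p\in D$, we can therefore choose $y(p)\in A(R(p))$ with $\|y(p)-R(p)\|>\delta$. By (3), we can then choose
$$G(p)\in D\cap\big[R(p)\wedge y(p),\ R(p)\vee y(p)\big].$$

*Step 5: Nearby points move in a common direction.* Fix $z\in D$, and let $P=\{p\in D \mid \|p-z\|\le\epsilon/2\}$. I claim that there is a coordinate $j$ such that either $G_j(p)<z_j$ for all $p\in P$, or $G_j(p)>z_j$ for all $p\in P$.

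Suppose that $z$ satisfies (U). Put
$$q=\big(z+\tfrac{\epsilon}{2}\mathbf 1\big)\wedge b,\qquad x^*=R(q).$$
Every $p\in P$ satisfies $p\le q$, so $R(p)\le x^*$. Define
$$E=\bigcup_{p\in P}A(R(p)),\qquad \rho=(x^*\vee\sup E)\wedge(x^*+\delta\mathbf 1).$$
Then $\rho\in B$, $\rho\ge x^*$, and $\|\rho-z\|\le\delta+3\epsilon/2\le2\delta$. By (U), $\rho$ lies between two points of $K$. Choose $j$ as in (1), and let $\gamma<\rho_j$ be the left side of (1).

If $p\in P$ and $u\in A^0(R(p))$, then $u\le\sup E$ and $u\le R(p)+\delta\mathbf 1\le x^*+\delta\mathbf 1$. Thus $u\le\rho$, and so $\varphi_j(u)\le\gamma$. It follows from (5) that
$$w_j\le\max\{x^*_j,\gamma\}\qquad\text{for all }w\in E. \tag{6}$$

Consequently $\rho_j\le\max\{x^*_j,\gamma\}$. Since $\rho_j>\gamma$, we must have $\gamma<x^*_j$. Since $x^*\le\rho$, we also have $\varphi_j(x^*)\le\gamma<x^*_j$. Now (4) gives
$$x^*_j=q_j-\epsilon\le z_j-\epsilon/2.$$
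By (6), every point of $E$ has $j$th coordinate less than $z_j$. For $p\in P$, both $R(p)$ and $y(p)$ belong to $E$. Hence $G_j(p)<z_j$.

If $z$ satisfies (L), reverse the order in this argument. Take $q=(z-\frac\epsilon2\mathbf 1)\vee a$, and use (2) and the second half of (4). This gives a coordinate $j$ with $G_j(p)>z_j$ for all $p\in P$.

*Step 6: Conclusion.* Cover $D$ by finitely many open balls of radius $\epsilon/2$ with centers $p^1,\dots,p^L\in D$. Let $\theta_1,\dots,\theta_L$ be a continuous partition of unity on $D$ subordinate to this cover. The function
$$z\mapsto\sum_{r=1}^L\theta_r(z)\,G(p^r)$$
is continuous and maps $D$ into $D$. By Step 5 it has no fixed point. This contradicts Brouwer's theorem. ‖

**Proof of Theorem 4.2**

Let $x$ and $y$ be distinct points of the set. If $x$ is an interior point, then $x$ itself is the point required by the exchange property. So let $x$ be a boundary point.

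(a) Let $\nu$ be the outer normal at $x$. Strict convexity gives $\nu\cdot(y-x)<0$, so $\nu_k(y_k-x_k)<0$ for some $k$. The ray from $x$ in the direction $v=(y_k-x_k)e_k$ meets the interior. Otherwise, separating the ray from the interior would give an outer normal $\nu'$ at $x$ with $\nu'\cdot v\ge0$, contrary to smoothness. By convexity, $x+sv$ is an interior point for small $s>0$. It is comparable with $x$ and lies in $[x\wedge y,x\vee y]$.

(b) Either $g(x)=0$ or $h(x)=0$. Suppose that $g(x)=0$, so that $h(x)>0$. Since $g(y)\le0$ and $y\neq x$, we have $y_k<x_k$ for some $k$. Lowering $x_k$ slightly gives a point at which $g<0<h$, and this point has the required properties. The case $h(x)=0$ is symmetric. ‖

**Proof of Theorem 4.3**

Theorem 4.1 shows that (c) implies (a).

Suppose that (b) fails at a point $z$ of some section, and let $y\ne z$ be another point of that section. The function that sends $z$ to $y$ and all other points to $z$ is increasing and has no fixed point. So (a) implies (b).

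Assume (b), and let $x,y\in K$ be distinct. The section $K\cap[x\wedge y,x\vee y]$ contains a point $x'\ne x$ that is comparable with $x$. By strict convexity, $(x+x')/2$ is an interior point of $K$. It lies in the same box and is comparable with $x$. So (b) implies (c). ‖

**Proof of Theorem 5.1**

Suppose that $S_2,\dots,S_N$ are spanned by their orders, so that $S_{-1}$ is spanned as well. By (A1) and (A2), each $m_n$ has nonempty values and closed graph. For $t\in S_{-1}$, define
$$F(t)=\bigcup_{x\in m_1(t)}\ \prod_{n\ge2}m_n\big((x,t)_{-n}\big).$$
By compactness, $F$ has closed graph.

To check monotonicity, let $t\le t'$, and let $u\in F(t)$ arise from $x\in m_1(t)$. Choose $x'\in m_1(t')$ with $x'\ge x$. Then $(x,t)\le(x',t')$, so for each $n\ge2$ some $u'_n\in m_n((x',t')_{-n})$ lies above $u_n$. Thus $u'\in F(t')$ and $u'\ge u$. The other half of monotonicity is symmetric.

By Theorem 3.1, $F$ has a fixed point $t$. Together with the corresponding $x\in m_1(t)$, it is an equilibrium.

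Conversely, suppose that neither $S_1$ nor $S_2$ is spanned. For $n=1,2$, choose $\ell_n$, $u_n$, and $v_n$ as in the last part of the proof of Theorem 3.1. Define best responses as follows:

- $m_1$ is the subset of $\{u_1,v_1\}$ that contains $v_1$ when $\ell_2(x_2)\ge0$ and contains $u_1$ when $\ell_2(x_2)\le0$;
- $m_2$ is the subset of $\{u_2,v_2\}$ that contains $u_2$ when $\ell_1(x_1)\ge0$ and contains $v_2$ when $\ell_1(x_1)\le0$;
- every other $m_n$ is a constant singleton.

These correspondences are monotone and have closed graphs. They are the best responses for the continuous functions $f_n(t,x)=\operatorname{dist}((t,x),\operatorname{gph}m_n)$. At an equilibrium, $x_1=v_1$ would force $x_2=u_2$ and then $x_1=u_1$. Likewise $x_1=u_1$ would force $x_2=v_2$ and then $x_1=v_1$. So there is no equilibrium. ‖

**Proof of Theorem 5.2**

If $m$ is monotone, the distances in the statement are zero. Conversely, let $t_0\le t_1$ and $x_0\in m(t_0)$. For $s\in[0,1]$, put
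$$t_s=t_0+s(t_1-t_0),\qquad \Delta(s)=\operatorname{dist}(m(t_s),\,x_0+C).$$
Since the graph of $m$ is compact, $\Delta$ is lower semicontinuous. Also $\Delta(0)=0$.

Let $s<1$, and let $x\in m(t_s)$ attain $\Delta(s)$. Because $C+C\subseteq C$,
$$\Delta(s+h)\le\Delta(s)+\operatorname{dist}(m(t_{s+h}),\,x+C)\qquad\text{for }0<h\le1-s.$$
The first condition of the theorem, applied with $t=t_s$ and $t'=t_1$, gives
$$\liminf_{h\downarrow0}\frac{\Delta(s+h)-\Delta(s)}{h}\le0.$$
For each $\eta>0$, the largest element of the closed set $\{s \mid \Delta(s)\le\eta s\}$ must therefore be $1$. Hence $\Delta(1)=0$, and some point of $m(t_1)$ lies above $x_0$. The second condition gives the other half of monotonicity in the same way. ‖

**Proof of Theorem 5.3**

Let $\beta_n$ be an increasing selection from $m_n$. If $N=2$, put $\sigma=\beta_2$. Otherwise, for $x\in S_1$, let $\sigma(x)$ be the least fixed point of the map
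$$t\mapsto\big(\beta_n((x,t)_{-n})\big)_{n\ge2}$$
on the box $S_{-1}$. This map increases with $x$, so $\sigma$ is increasing by Tarski's theorem.

In either case, $\beta_1\circ\sigma$ is an increasing self-map of $S_1$. By Theorem 4.1 it has a fixed point $x$, and $(x,\sigma(x))$ is an equilibrium. ‖

## References

Abian, Smbat, and Arthur B. Brown (1961), "A Theorem on Partially Ordered Sets, with Applications to Fixed Point Theorems," *Canadian Journal of Mathematics*, **13**, 78-82.

Aubin, Jean-Pierre (1991), *Viability Theory*, Birkhäuser.

Baclawski, Kenneth, and Anders Björner (1979), "Fixed Points in Partially Ordered Sets," *Advances in Mathematics*, **31**, 263-287.

Carl, Siegfried, and Seppo Heikkilä (2011), *Fixed Point Theory in Ordered Sets and Applications*, Springer.

Che, Yeon-Koo, Jinwoo Kim, and Fuhito Kojima (2026), "Monotone Comparative Statics without Lattices," arXiv:1911.06442, version of March 2026.

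Davis, Anne C. (1955), "A Characterization of Complete Lattices," *Pacific Journal of Mathematics*, **5**, 311-319.

Espínola, Rafael, and Andrzej Wiśnicki (2017), "The Knaster-Tarski Theorem versus Monotone Nonexpansive Mappings," arXiv:1705.07601.

Herings, P. Jean-Jacques, Gerard van der Laan, Dolf Talman, and Zaifu Yang (2008), "A Fixed Point Theorem for Discontinuous Functions," *Operations Research Letters*, **36**, 89-93.

Kakutani, Shizuo (1941), "A Generalization of Brouwer's Fixed Point Theorem," *Duke Mathematical Journal*, **8**, 457-459.

Kirk, W. A. (1965), "A Fixed Point Theorem for Mappings which Do Not Increase Distances," *American Mathematical Monthly*, **72**, 1004-1006.

Kono, Haruki, and Mark Voorneveld (2026), "On Smithson's Fixed Point Theorem for Order Preserving Multifunctions," arXiv:2303.15483, version of February 2026.

Larose, Benoit, and László Zádori (2005), "Finite Posets and Topological Spaces in Locally Finite Varieties," *Algebra Universalis*, **52**, 119-136.

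Marx, Leslie M. (1993), "Monotonicity of Solution Sets for Parameterized Optimization Problems," Discussion Paper No. 1067, Northwestern University.

Milgrom, Paul, and John Roberts (1990), "Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities," *Econometrica*, **58**, 1255-1277.

Rival, Ivan (1976), "A Fixed Point Theorem for Finite Partially Ordered Sets," *Journal of Combinatorial Theory, Series A*, **21**, 309-318.

Smithson, R. E. (1971), "Fixed Points of Order Preserving Multifunctions," *Proceedings of the American Mathematical Society*, **28**, 304-310.

Tarski, Alfred (1955), "A Lattice-Theoretical Fixpoint Theorem and its Applications," *Pacific Journal of Mathematics*, **5**, 285-309.

Topkis, Donald M. (1979), "Equilibrium Points in Nonzero-Sum n-Person Submodular Games," *SIAM Journal on Control and Optimization*, **17**, 773-787.

Walker, James W. (1984), "Isotone Relations and the Fixed Point Property for Posets," *Discrete Mathematics*, **48**, 275-288.

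Zhou, Lin (1994), "The Set of Nash Equilibria of a Supermodular Game Is a Complete Lattice," *Games and Economic Behavior*, **7**, 295-300.
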